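# The minimax exponent of gradient descent under higher smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal exponent of gradient descent with predetermined steps on convex functions with a Lipschitz gradient and bounded smoothness of order $2+\alpha$, for $0<\alpha\le2$. The horizon $N$ is known, the dimension is unrestricted, and the error is the last objective gap. The minimax error is $N^{-p_\alpha+o(1)}$, where $p_\alpha$ is specified by one scalar inequality. A Lipschitz Hessian gives $p_1\approx1.453$, and a Lipschitz third derivative gives $p_2\approx1.565$. Every $p_\alpha$ exceeds the silver exponent $\log_2(1+\sqrt2)$, which is the limit as $\alpha\to0$. The upper bound uses positive steps and joins Chebyshev blocks in an unbalanced tree. The lower bound holds for all real schedules.

## 1 The minimax rate and its exponent

Fix $0<\alpha\le2$. For $\mu\ge0$, let $\mathcal F_{\alpha,\mu}$ consist of the convex $C^2$ functions on any $\mathbb R^d$ that attain their minimum and satisfy $\nabla^2f\preceq I$ and

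$$
\begin{aligned}
\|\nabla^2f(x)-\nabla^2f(y)\|&\le\mu|x-y|^\alpha&&\text{if }\alpha\le1,\\
\|\nabla^3f(x)-\nabla^3f(y)\|&\le\mu|x-y|^{\alpha-1}&&\text{if }\alpha>1.
\end{aligned}\tag{1}
$$

The norms are Euclidean operator norms, and $f\in C^3$ in the second case. For $h\in\mathbb R^N$, put

$$
x_j=x_{j-1}-h_j\nabla f(x_{j-1}),\qquad
W(h)=\sup_{\substack{f\in\mathcal F_{\alpha,\mu},\ x_*\in\arg\min f\\ |x_0-x_*|\le1}}\bigl(f(x_N)-f(x_*)\bigr).
$$

Let $V_N^+$ and $V_N^{\mathbb R}$ be the infima of $W$ over nonnegative and over real schedules of length $N$. Let $N^+(\varepsilon)$ and $N^{\mathbb R}(\varepsilon)$ be the least lengths of such schedules with $W(h)\le\varepsilon$.

For $a\ge0$ and $0<A<1$, write

$$
\nu=\tfrac12+a,\qquad\gamma=\tfrac12+(1+\alpha)a,\qquad B=\frac{1-A}{1+A},\tag{2}
$$

so that $A+B+AB=1$. Define

$$
a_\alpha=\sup\{a\ge0:\ A^\nu+B^\gamma\ge1\text{ for all }0<A<1\},\qquad p_\alpha=\frac1{1/2+a_\alpha}.\tag{3}
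$$

**Theorem 1.1.** *For every $\kappa>0$ there is $C=C(\alpha,\kappa)$ such that, for $0\le\mu\le1$ and $0<\varepsilon\le1/4$,*

$$
C^{-1}\varepsilon^{-1/2+\kappa}\Bigl(1+\frac\mu\varepsilon\Bigr)^{a_\alpha}\le N^{\mathbb R}(\varepsilon)\le N^+(\varepsilon)\le C\varepsilon^{-1/2-\kappa}\Bigl(1+\frac\mu\varepsilon\Bigr)^{a_\alpha}.
$$

**Corollary 1.2.** *For every fixed $\mu>0$, both $V_N^+$ and $V_N^{\mathbb R}$ equal $N^{-p_\alpha+o(1)}$. Moreover $p_0<p_\alpha<2$, where $p_0=\log_2(1+\sqrt2)$, and $p_\alpha\to p_0$ as $\alpha\to0$.*

Numerical evaluation of (3) gives $p_1\approx1.453$ and $p_2\approx1.565$, against $p_0\approx1.272$. The proofs do not use these decimals.

To restore units, let the initial distance be $R$, the constant in (1) be $M$, and the gradient be $L$-Lipschitz with $L\ge MR^\alpha$. Up to the factors involving $\kappa$, the complexity is

$$
\sqrt{LR^2/\varepsilon}\;\bigl(1+MR^{2+\alpha}/\varepsilon\bigr)^{a_\alpha}.
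$$

The first factor is the complexity of Nesterov's method. The second is the cost of using predetermined steps alone, and it does not involve $L$. We do not determine the exponent for $\alpha>2$.

Bell [3], extending Drori and Teboulle [4], optimized the lower bound given by scalar quadratics and affine Huber trajectories, and found order $N^{-2}$. With only a Lipschitz gradient, the true order is the silver rate $N^{-p_0}$ of Altschuler and Parrilo [2]. Ye and Liu [14] proved that exponent optimal for nonnegative steps, after work of Ma and Chen [12] and Jung, Cho and Yun [8]. Jeong and Hong [7] obtained the sharp order for real steps. These constructions do not control (1). On $\mathcal F_{\alpha,\mu}$, the best earlier bounds we know are therefore $O(N^{-p_0})$ and $\Omega(N^{-2})$. Adaptive or random steps can also beat the silver rate [17, 18], but our schedules are deterministic and fixed in advance.

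Chebyshev steps go back to Young [15]. Stable orderings are studied in [1, 10] and used in an adaptive nonconvex method in [11]. Recursive interleaving of long and short steps also appears in [9]. Our joining rule is the large-step form of those in [6, 16]. Section 6 adapts the coordinate chain of [8] and the backward construction of a bending trajectory in [14]. From [3] we take the pairing of quadratic and affine tests, the growth bound for the schedule polynomial, and the removal of negative steps, which we carry out in the plane.

The exponent comes from one threshold. A step of size $h$ that moves the iterate a distance $D$ sees a nearly quadratic function when $\mu hD^\alpha$ is small. Chebyshev steps are safe below this threshold, and overshooting limits the steps above it.

Section 2 studies (3). Sections 3–5 prove the upper bound, and Sections 6–7 prove the lower bound. Constants $c,C$ depend only on $\alpha$ and on fixed auxiliary parameters.

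## 2 The splitting inequality

**Lemma 2.1.** *With $a_0=1/p_0-1/2$, one has $a_0/(1+\alpha)\le a_\alpha<a_0$. If $0<a<a_\alpha$, then $\gamma<1$ and*

$$
\inf_{0<A<1}\frac{A^\nu+B^\gamma-1}{A^\nu B^\gamma}>0.\tag{4}
$$

*Proof.* Put $b=1/p_0$. We first show that $A^b+B^b\ge1$. By symmetry, write $1+A=\sqrt2e^t$ and $1+B=\sqrt2e^{-t}$ with $t\ge0$. The derivative of $A^b+B^b$ has the sign of $2t-(1-b)\log(A/B)$. This expression vanishes at zero. It is concave, since its derivative is $2-(1-b)(1+1/(AB))$ and $AB$ decreases. Hence the minimum of $A^b+B^b$ is at an endpoint, and both endpoint values are one.

Taking $\gamma=b$ now gives the lower bound on $a_\alpha$. Taking $A=B=\sqrt2-1$ gives the strict upper bound.

If $\gamma\ge1$, then $\nu\ge2/3$, and the inequality in (3) fails at $(A,B)=(1/2,1/3)$. Thus $a<a_\alpha$ implies $\nu<\gamma<1$. The quotient in (4) is then positive and continuous, and it tends to one at both endpoints. ∎

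## 3 Certified runs

Write $D_f(y,z)=f(y)-f(z)-\langle\nabla f(z),y-z\rangle$. A *run* is a finite sequence of gradient steps of positive size, and its *mass* is the sum of the sizes. A run of mass $S$ from $x$ to $x'$ is *certified* if

$$
\tfrac12|x'-z|^2+S\bigl(f(x')-f(z)\bigr)+\tfrac{S^2}2|\nabla f(x')|^2\le\tfrac12|x-z|^2\quad\text{for all }z.\tag{5}
$$

With $v=(x-x')/S$, this is equivalent to

$$
f(z)\ge f(x')+\langle v,z-x'\rangle+\tfrac S2\bigl(|\nabla f(x')|^2-|v|^2\bigr)\quad\text{for all }z.\tag{6}
$$

A single step of size $h\le1$ is certified. Indeed, if $g,g'$ are its two gradients, then $D_f(x,x')\ge|g-g'|^2/2$. Hence

$$
D_f(x',x)=h\langle g-g',g\rangle-D_f(x,x')\le\tfrac h2\bigl(|g|^2-|g'|^2\bigr),
$$

and the tangent plane at $x$ gives (6).

**Lemma 3.1 (Joining).** *Let $g=\nabla f(y)$ and $h\ge0$. Suppose a certified run of mass $t$ leads from $y-hg$ to $w$, and put $g'=\nabla f(w)$. Then*

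$$
|g'|\le\max\{1,h/t\}\,|g|.\tag{7}
$$

*If also a certified run of mass $s$ ends at $y$, and $h(s+h+t)\le st$, then the combined run is certified.*

*Proof.* Put $v=(y-hg-w)/t$ and $F=f(y)-f(w)$. Inequality (6) at $z=w$ and $z=y$, and convexity at $y$, give

$$
|g'|\le|v|,\qquad h\langle v,g\rangle+\tfrac t2\bigl(|v|^2+|g'|^2\bigr)\le F\le h|g|^2+t\langle v,g\rangle.\tag{8}
$$

Suppose (7) fails. Then $r\mapsto tr^2/2-|t-h|\,|g|\,r$ increases for $r\ge|g'|$, so (8) yields

$$
t|g'|^2-|t-h|\,|g|\,|g'|-h|g|^2\le0.
$$

The larger root of this quadratic in $|g'|$ is $\max\{1,h/t\}|g|$, a contradiction.

For the second assertion, $h<t$, so $|g'|\le|g|$. Add the two certificates and the inequality

$$
\tfrac12|y-hg-z|^2+h\bigl(f(y)-f(z)\bigr)-\tfrac{h^2}2|g|^2\le\tfrac12|y-z|^2.
$$

The sum implies (5) for mass $s+h+t$, provided that

$$
2F+(s-h)|g|^2\ge(s+h+2t)|g'|^2.\tag{9}
$$

Eliminating $\langle v,g\rangle$ from (8) gives $(t-h)F\ge t^2|g'|^2-h^2|g|^2$. The left side of (9) is therefore at least

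$$
\frac{2t^2|g'|^2+[st-h(s+h+t)]\,|g|^2}{t-h}.
$$

The bracket is nonnegative, and replacing $|g|$ by $|g'|$ gives the right side of (9). ∎

## 4 Damped Chebyshev blocks

Fix $\kappa>0$. For odd $n\ge3$, put $c_i=\sin^{-2}(i\pi/n)$, $1\le i<n$. Then

$$
R_n:=\sum_ic_i=\frac{n^2-1}3,\qquad\prod_i(1-c_iu)=\Bigl(\frac{\sin n\theta}{n\sin\theta}\Bigr)^2\quad(u=\sin^2\theta).
$$

The product is the square of a real polynomial. On $[0,1]$ it is at most $1/(1+R_nu)$: use the bound $e^{-R_nu}$ when $R_nu\le1$, and $1/(n^2u)$ otherwise.

Let $r$ be the least positive integer with $2^{r-2}\ge\Lambda:=R_n+rn$. Since $r=O(\log n)$, we may fix $n$ so that $rn\le\Lambda^{1/2+\kappa}$. With $s_k=\Lambda^k$, define step sequences by

$$
\mathcal B_0=(1),\qquad\mathcal B_{k+1}=\bigl(\mathcal B_k^r,\ c_1s_k,\ \mathcal B_k^r,\ \dots,\ c_{n-1}s_k,\ \mathcal B_k^r\bigr),
$$

where the exponent denotes repetition. The block $\mathcal B_k$ is a palindrome of mass $s_k$ with at most $2(rn)^k\le2s_k^{1/2+\kappa}$ steps. The *children* of $\mathcal B_{k+1}$ are its $rn$ copies of $\mathcal B_k$ and its $n-1$ new steps.

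For any sequence $(h_j)$, put $t_j=\sum_{i\le j}h_i$ and $\tau_j=\sum_{i\ge j}h_i$. Let $q$, $q_{<j}$, $q_{>j}$ and $q_{ij}$ be the products of $1-h_l\lambda$ over all $l$, over $l<j$, over $l>j$ and over $i<l<j$, respectively. In $\mathcal B_k$, the sums $\sum h_j/t_j$ and $\sum h_j/\tau_j$ are at most $1+\log s_k$.

**Lemma 4.1.** *For $0\le\lambda\le1$, the block $\mathcal B_k$ satisfies*

$$
0\le q\le\frac1{1+s_k\lambda},\qquad|q_{<j}|\le\frac C{1+t_j\lambda},\qquad|q_{>j}|\le\frac C{1+\tau_j\lambda}.\tag{10}
$$

*If $i<j$ lie in different children of $\mathcal B_{k+1}$, then*

$$
\lambda|q_{ij}|\le\frac{Cs_k}{\tau_i't_j'},\tag{11}
$$

*where primes denote masses measured within the respective child.*

*Proof.* Write $q_k$ for the full product of $\mathcal B_k$, and $u=s_k\lambda$. The first bound holds for $k=0$. Given it for $k$, we have

$$
|1-c_iu|\,q_k^{r-1}\le\begin{cases}\Lambda,&1/\Lambda<u<1,\\1,&\text{otherwise}.\end{cases}\tag{12}
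$$

For $u\le1$, we get $q_{k+1}\le(1+u)^{-rn}(1+R_nu)^{-1}\le(1+\Lambda u)^{-1}$. For $u\ge1$, (12) gives $q_{k+1}\le q_k^r\le(1+\Lambda u)^{-1}$. This proves the first bound by induction.

Suppose the steps before $j$ contain the initial copy of $\mathcal B_l$ but not all of $\mathcal B_{l+1}$. Then $t_j\le\Lambda s_l$. Decompose these steps into whole children at successively lower levels, and pair each new step with the $r-1$ copies preceding it. The initial $\mathcal B_l$ remains unpaired. For a given $\lambda$, the first case of (12) occurs at no more than one level. Hence $|q_{<j}|\le\Lambda^{n-1}q_l$, which proves the second bound. The case $j=1$ is immediate, and the third bound follows by reversal.

For (11), consider the product over the whole children strictly between $i$ and $j$, and pair its new steps with adjacent copies. If $i$ and $j$ both lie in copies, at most one new step is unpaired, so the product is at most $C(1+u)$ in modulus. If exactly one of them is a new step, the bound is $C$. If both are, a spare copy improves it to $C/(1+u)$. In each case, (10) gives

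$$
|q_{ij}|\le\frac{C(1+u)}{(1+\tau_i'\lambda)(1+t_j'\lambda)},
$$

which implies (11). ∎

**Lemma 4.2 (Relative errors).** *There is a constant $C_1$ with the following property, where $K=C_1(k+1)^4$. Let $(h_j)=\mathcal B_k$ and $0\preceq H\preceq I$. If vectors $u_j,w_j$ satisfy*

$$
u_j=w_j-H\sum_{i<j}h_iu_i,\qquad|w_j|\le\omega+|u_j|/K,
$$

*then $\sum_jh_j|u_j|/\tau_j\le K\omega$. Also $\sum_jh_j/\tau_j\le K$.*

*Proof.* Solving the recursion gives $u_j=w_j-\sum_{i<j}h_iHq_{ij}(H)w_i$. Put $k_{ij}=\max_{[0,1]}\lambda|q_{ij}|$ and $\sigma=c(k+1)^{-3}$, with $c\le1/2$ small. We will take $C_1\ge1/c$, so that $1/K\le\sigma$. Define

$$
\bar w_j=2\omega+2\sigma\sum_{i<j}h_ik_{ij}\bar w_i.
$$

Induction gives $|w_j|\le\bar w_j$ and $|u_j|\le\bar w_j/\sigma$.

For a sequence of mass $s$, let

$$
Z=\sum_{m\ge0}\ \sum_{j_0<\dots<j_m}\frac{s\,h_{j_0}\cdots h_{j_m}}{t_{j_0}\tau_{j_m}}\prod_{i=1}^m2\sigma k_{j_{i-1}j_i}.
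$$

Write $Z_l$ for its value on $\mathcal B_l$, with $\sigma$ held fixed. Then $Z_l\ge1$, and a single step has $Z=1$. Expanding $\bar w_j$ shows that $\sum_jh_j|u_j|/\tau_j\le2\omega Z_k/\sigma$. It suffices to prove $Z_k\le C(k+1)$.

Consider $Z_{k'}$ for $k'\le k$, and write $s=s_{k'}$. Since $s\le t_j+\tau_j$, the terms with $m=0$ contribute at most $2(1+\log s)$.

Every other chain of indices lies in a smallest block $\beta$, a copy of some $\mathcal B_{l+1}$, and visits $b\ge2$ of its children. Let $t_\beta$ and $\tau_\beta$ be the masses of the initial and final segments that end and begin with $\beta$. Then

$$
t_{j_0}\ge t_\beta t'_{j_0}/s_{l+1},\qquad\tau_{j_m}\ge\tau_\beta\tau'_{j_m}/s_{l+1}.
$$

Apply (11) at each change of child. The sum over chains visiting a prescribed set of $b$ children then factors. Each child has mass at least $s_l$, so this sum is at most

$$
\frac{s\,s_{l+1}}{t_\beta\tau_\beta}\,\Lambda Z_l\,(C\sigma Z_l)^{b-1}.
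$$

The number of sets of children is bounded. The $i$th copy of $\mathcal B_{l+1}$ has $t_\beta\ge is_{l+1}$, and likewise for $\tau_\beta$ in reverse order. Thus the first factor sums to at most $2(1+\log s)$ over all copies. As long as $C\sigma Z_l\le1$ for $l<k'$, we obtain

$$
Z_{k'}\le C(k+1)+C(k+1)^2\sigma\max_{l<k'}Z_l^2.
$$

For small $c$, induction on $k'$ gives $Z_{k'}\le2C(k+1)$. ∎

## 5 The upper bound

Lemma 3.1 needs exact certificates. To obtain them for Chebyshev blocks, we bound the nonlinear errors by quantities that vanish on affine functions. The tool is Glaeser's inequality [5]: if $J\ge0$ on $\mathbb R^d$ and $\nabla^2J\preceq\delta I$, then $|\nabla J|^2\le2\delta J$. Nesterov [13] similarly uses convexity and a fourth-derivative bound to control third derivatives.

**Lemma 5.1.** *Let $f\in\mathcal F_{\alpha,\mu}$ and $\mu|x-y|^\alpha\le\delta$. For $z=(1-\theta)x+\theta y$, $0\le\theta\le1$,*

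$$
|(1-\theta)\nabla f(x)+\theta\nabla f(y)-\nabla f(z)|^2\le\delta\langle\nabla f(y)-\nabla f(x),y-x\rangle.\tag{13}
$$

*If $\alpha>1$, then also*

$$
|\nabla f(y)-\nabla f(x)-\nabla^2f(x)(y-x)|^2\le2\delta D_f(y,x).\tag{14}
$$

*Proof.* Apply Glaeser's inequality at zero to

$$
(1-\theta)f(x+\cdot)+\theta f(y+\cdot)-f(z+\cdot)\qquad\text{and}\qquad D_f(y+\cdot,x+\cdot).
$$

Both functions are nonnegative, and (1) bounds their Hessians by $\delta$ in the stated ranges of $\alpha$. By convexity, the value of the first at zero is at most $\theta(1-\theta)\langle\nabla f(y)-\nabla f(x),y-x\rangle$. ∎

**Proposition 5.2.** *There is a constant $C_0$ with the following property. Suppose a certified run of mass $t$ ends at $x$, with gradient $g$. Let $s=s_k$, and let $K$ be as in Lemma 4.2. If*

$$
\mu t^{1+\alpha}|g|^\alpha\le1,\qquad t\ge C_0K^4s,
$$

*then the run remains certified when $\mathcal B_k$ is appended.*

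*Proof.* Within this proof, $x_j$ and $g_j$ are the point and gradient at which step $j$ of the block is taken, so $x_1=x$. The final point and gradient are $x'$ and $g'$. Put $\zeta=\sqrt{s/t}$.

*Step 1: the path has length at most $2Ks|g|$.* Suppose this holds for the path up to $x_j$. These points are within $t|g|$ of one another, so Lemma 5.1 applies with $\delta=1/t$. For $i\le j$, the remainder $e_i^0=g_i-g-\nabla^2f(x)(x_i-x)$ satisfies

$$
|e_i^0|\le2K\zeta^2|g|\quad(\alpha\le1),\qquad|e_i^0|^2\le4K\zeta^2|g|\,(|g|+|g_i|)\quad(\alpha>1).
$$

In either case $|g+e_i^0|\le2|g|+|g_i|/K$. Apply Lemma 4.2 with $H=\nabla^2f(x)$, with $w_i=g+e_i^0$ for $i\le j$, and with $w_i=0$ afterwards. It gives $\sum_{i\le j}h_i|g_i|\le2Ks|g|$, completing the induction. We may therefore use $\delta=1/t$ on the convex hull of the whole path.

*Step 2: linearization along the chord.* Let $H$ be the average of $\nabla^2f$ on $[x,x']$, and put

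$$
v=\frac{x-x'}s,\qquad\Delta^2=|g-g'|^2+\langle g-g',v\rangle.
$$

Then $g-g'=sHv$. For $z,z'$ on the chord, (13) and convexity give

$$
|\nabla f(z)-g-H(z-x)|\le\zeta\Delta,\qquad|\nabla f(z)-g|\le2\Delta,\qquad D_f(z',z)\le s\Delta^2.\tag{15}
$$

Define

$$
u_j=g_j-v,\qquad U=\sum_jh_j|u_j|/\tau_j,\qquad M=\Delta+U+|u_1|,\qquad e_j=g_j-g-H(x_j-x).
$$

The chord point $z_j=x-(t_j-h_j)v$ satisfies $x_j-z_j=-\sum_{i<j}h_iu_i$, so $|x_j-z_j|\le sU$. We claim that

$$
|e_j|\le3\zeta(|u_j|+M).\tag{16}
$$

For $\alpha\le1$, (1) and (15) give $|e_j|\le\zeta^2U+\zeta\Delta$, which suffices. For $\alpha>1$ and $z$ on the chord, convexity at $x_j$ gives

$$
D_f(x_j,z)\le D_f(z_j,z)+\langle g_j-\nabla f(z),x_j-z_j\rangle\le s(|u_j|+M)^2.
$$

Use (14) to expand both $g_j$ and $g$ about $z$. Subtracting the expansions and averaging over $z$ proves (16).

*Step 3: the gradient norm decreases.* Solving the recursion for $x_j-x$ gives

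$$
sv=\sum_jh_jq_{>j}(H)(g+e_j).
$$

Here $\sum_jh_jq_{>j}=(1-q)/\lambda$. Put $\chi(\lambda)=s\lambda/(1-q(\lambda))$, with $\chi(0)=1$. By (10), and since $q\ge1-s\lambda$ when $s\lambda\le1$,

$$
\max\{1,s\lambda\}\le\chi\le1+s\lambda.
$$

Consequently $g=\chi(H)v-e$, where (10) and (16) give

$$
|e|\le C\sum_jh_j|e_j|/\tau_j\le C\zeta KM.
$$

In particular $|u_1|\le\Delta+|e|$.

The vectors $u_j$ satisfy the recursion of Lemma 4.2 with $w_j=u_1+H(z_j-x)+e_j$. Hence $U\le K(2\Delta+|e|+3\zeta M)$, and

$$
M\le4K\Delta+C\zeta K^2M.
$$

For large $C_0$, it follows that $M\le5K\Delta$ and $|e|\le\Delta/8$. Since $2\chi-s\lambda\ge(1+s\lambda)/2$,

$$
|g|^2-|g'|^2=\langle(2\chi(H)-sH)v,\,sHv\rangle-2\langle e,sHv\rangle\ge\Delta^2/4.\tag{17}
$$

*Step 4: the certificate.* Put $d_j=g_j-g'$ and $b=\langle v-g',g'\rangle$. We have

$$
x_j-x'=\tau_jg'+\sum_{i\ge j}h_id_i,\qquad\sum_{i\ge j}h_i|d_i|\le\tau_jM.
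$$

Monotonicity of the gradient gives

$$
0\le\langle d_j,x_j-x'\rangle\le\tau_j\bigl(\langle d_j,g'\rangle+M|d_j|\bigr)\le s\bigl(\langle d_j,g'\rangle+M|d_j|\bigr).
$$

Therefore

$$
0\le\sum_jh_j\langle d_j,x_j-x'\rangle\le s^2(b+M^2).\tag{18}
$$

For every $z$, convexity at $x_j$ and at $x'$ gives

$$
f(z)\ge f(x')+\langle g_j,z-x'\rangle-\langle d_j,x_j-x'\rangle.
$$

Sum with weights $h_j$, and use (18) and $|v|^2\ge|g'|^2+2b$. The result is

$$
\tfrac12|x'-z|^2+s\bigl(f(x')-f(z)\bigr)+\tfrac{s^2}2|g'|^2\le\tfrac12|x-z|^2+s^2M^2.
$$

Also $b\ge-M^2$ by (18), so $f(x)-f(x')\ge s\langle g',v\rangle\ge s|g'|^2-sM^2$. Add the certificate of the preceding run and use (17). This yields (5) for mass $t+s$, with the extra term

$$
t^2\Delta^2/8-s(t+s)M^2
$$

on the left. That term is nonnegative once $t\ge400K^2s$. ∎

**Lemma 5.3.** *For each $S>0$ there is a positive schedule of mass $S$, with at most $C(1+S)^{1/2+2\kappa}$ steps, that has the following property. Its run from $x$ is certified whenever every certified run from $x$ of mass $t\le S$ ends with a gradient $g$ satisfying $\mu t^{1+\alpha}|g|^\alpha\le1$.*

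*Proof.* Let $K=C\log^4(2+S)$ dominate the constants of all blocks of mass at most $S$. At current mass $t<S$, append the largest block of mass at most

$$
m=\min\{t/(C_0K^4),\,S-t\}.
$$

If $m<1$, append instead one step of size $\min\{1,S-t\}$. Proposition 5.2 and Lemma 3.1, with $h=0$, preserve certification.

Each piece has mass at least $m/\Lambda$. After the first piece, it therefore increases $t$ by a factor $1+cK^{-4}$ or decreases $S-t$ by a factor $1-c$. One further piece suffices once $S-t<1$. Thus there are $O(K^4\log(2+S))$ pieces, each with at most $2(1+S)^{1/2+\kappa}$ steps. ∎

*Proof of the upper bound in Theorem 1.1.* Put $a=a_\alpha+\kappa$, and choose $A$ with $A^\nu+B^\gamma\le1$. We define a schedule $\mathcal S(S,D)$ of mass $S$ recursively. If $\mu S(D/A)^\alpha\le1$, call it a leaf and use Lemma 5.3. Otherwise set

$$
\mathcal S(S,D)=\bigl(\mathcal S(AS,D),\ ABS,\ \mathcal S(BS,BD)\bigr).\tag{19}
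$$

The recursion terminates because $A,B<1$.

Say that $x$ is *$(S,D)$-controlled* if every certified run from $x$, of any mass $t$, ends with gradient norm at most $D/\min\{t,AS\}$. We claim that $\mathcal S(S,D)$ is certified from every such point.

At a leaf, $t|g|\le D/A$ for $t\le S$, so Lemma 5.3 applies. In (19), the starting point is also $(AS,D)$-controlled. By induction, the first part is certified and ends with gradient norm at most $D/(AS)$. Put $h=ABS$. By (7), every certified run of mass $t$ that follows the middle step ends with gradient norm at most

$$
\max\{1,h/t\}\frac D{AS}=\frac{BD}{\min\{t,\,A\cdot BS\}}.
$$

So the second part starts at a $(BS,BD)$-controlled point and is certified. Since $hS=(AS)(BS)$, Lemma 3.1 proves the claim.

Take $S_0=1/(2\varepsilon)$. Inequality (5) at $z=x_*$ shows that $x_0$ is $(S_0,1)$-controlled. It also shows that $\mathcal S(S_0,1)$ has error at most $\varepsilon$.

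It remains to count steps. If the root is a leaf, Lemma 5.3 gives the bound. Otherwise every leaf has $\mu SD^\alpha\ge c$, because its parent is not a leaf. In particular $S\ge c$, and the leaf has at most

$$
CS_0^{2\kappa}\mu^aS^\nu D^{\alpha a}
$$

steps. A split multiplies the sum of the weights $S^\nu D^{\alpha a}$ by $A^\nu+B^\gamma\le1$. There are fewer middle steps than leaves. The total is therefore at most $CS_0^{1/2+2\kappa}(\mu S_0)^{a_\alpha+\kappa}$. Since $\kappa$ is arbitrary, the upper bound follows. ∎

## 6 A smooth chain for real schedules

Let $\psi$ be smooth and convex, with $\psi(t)=0$ for $t\le-1$ and $\psi(t)=t$ for $t\ge1$. For $0<\xi\le1/8$, define

$$
\Phi(X,Y)=\psi\Bigl(\xi X+\sqrt{\psi(X)^2+(1+\psi(Y-1))^2}\Bigr).
$$

This function is nonnegative and convex, and its derivatives of each positive order are bounded. Moreover,

$$
0\le\Phi_X\le1+\xi,\qquad\Phi_Y=0\ \text{ if }Y\le0,\qquad\Phi=0\ \text{ if }\xi X+Y_++3\le0.\tag{20}
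$$

At $P=(1,2/\xi)$, one has $\Phi\ge1$, $\xi\le\Phi_X\le2\xi$ and $\Phi_Y\ge1-\xi$.

**Lemma 6.1.** *There is $c_\xi$ with the following property. For any finite sequence of real steps whose positive parts sum to $s$, some gradient-descent trajectory of $\Phi$ ends at $P$ and satisfies, at every iterate,*

$$
-c_\xi\le X\le1+(1+\xi)s,\qquad0\le Y\le\xi^2X+c_\xi.
$$

*Proof.* Since $\nabla\Phi$ is bounded, Brouwer's theorem solves $z=z'+h\nabla\Phi(z)$ for every $z'$ and every real $h$. Choose predecessors backward from $P$. The upper bound on $X$ follows from (20).

Put $Y_1=2/\xi$. For $Y\ge Y_1$, a nonzero gradient is tangent to a solution of

$$
\frac{dX}{dY}=\xi\sqrt{1+u^2}+u\psi'(X),\qquad u=\frac{\psi(X)}Y.\tag{21}
$$

Solutions exist on $[Y_1,\infty)$, do not cross, and have slope at least $\xi$. Along them,

$$
Y\frac{du}{dY}=\psi'(X)\frac{dX}{dY}-u.
$$

This is zero for $X\le-1$. It is nonnegative for $|X|\le1$, where $\psi\le2\psi'$ and hence $u\le\xi\psi'$. For $X\ge1$ it equals $\xi\sqrt{1+u^2}$. Thus every solution is convex and satisfies $X/Y\to\infty$.

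Let $F$ be the solution with $F(Y_1)=-(Y_1+3)/\xi$, extended by that constant to $[0,Y_1]$. Put

$$
\Omega=\{Y\ge0,\ X\ge F(Y)\}.
$$

No real gradient step enters $\Omega$ from outside. If $Y<0$, the step preserves $Y$. If $0\le Y\le Y_1$ and $X<F(Y)$, the gradient vanishes. In the remaining case, the step follows a tangent line of a solution lying below $F$. That solution is convex and increasing, so its tangent misses $\Omega$.

Since $P\in\Omega$, the whole trajectory lies in $\Omega$. The superlinear growth of $F$ gives the remaining bounds. ∎

Fix a real schedule $h$, a number $0<\eta\le1/2$, and $0<\mu\le1$. Put $T_j=\sum_{i\le j}(h_i)_+$. Given a constant $C_\eta$, define *reachable* pairs as follows. The pair $(0,1)$ is reachable. If $(i,D)$ is reachable, $j>i$, $h_j>0$, and some $G>0$ satisfies

$$
G\,(T_{j-1}-T_i+\eta h_j)\le D,\qquad\mu h_j^{1+\alpha}G^\alpha\ge C_\eta,\tag{22}
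$$

then $\bigl(j,\min\{1,(1-\eta)h_jG\}\bigr)$ is reachable.

**Proposition 6.2.** *There are constants $C_\eta,c_\eta>0$ with the following property. If $(i,D)$ is reachable with $D\ge1/2$, then*

$$
W(h)\ge c_\eta/m\qquad\text{for every }m\ge\max\{T_N-T_i,\ 16C_\eta/\mu\}.
$$

*Proof.* Take a chain of links (22) leading to $(i,D)$. Extend it by an auxiliary last link with $j=N+1$, $h_{N+1}=m$ and $G=1/(4m)$. This link also satisfies (22). Put $\xi=\eta/4$, and let $\Theta$ be a large constant depending on $\xi$.

Link $l$ uses coordinates $y_l,y_{l+1}$, and the initial point is $(1,0,\dots,0)$. We construct thresholds $\ell_l\ge0$, beginning with $\ell_1=0$. Inductively, link $l$ starts with $y_l=\bar y_l\ge\ell_l+D$, where $D$ is its value in (22), and with all later coordinates zero.

For this link, set

$$
G'=\frac G{(1+\xi)^2},\qquad w=\frac{h_jG'}\Theta,\qquad s=\frac{\Theta(T_{j-1}-T_i)}{h_j}.
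$$

Apply Lemma 6.1 to the steps $\Theta h_{i+1}/h_j,\dots,\Theta h_{j-1}/h_j$, and call the initial point $(X^0,Y^0)$. Define

$$
f_l=G'w\,\Phi(X,Y),\qquad X=X^0+\frac{y_l-\bar y_l}w,\qquad Y=Y^0-\frac{y_{l+1}}w,\qquad\ell_{l+1}=wY^0.
$$

Gradient descent on $f_l$ follows the chosen trajectory to $P$ and then takes a step of normalized size $\Theta$. For large $\Theta$, the following three properties hold.

(a) *The function $f_l$ vanishes when $y_l\le\ell_l$ and $y_{l+1}\ge0$.* Indeed, (22) gives $D/w\ge(1+\xi)^2(s+4\xi\Theta)$. At such a point,

$$
X\le X^*:=1-\xi(1+\xi)s-4\xi\Theta,\qquad Y_+\le\xi^2\bigl(1+(1+\xi)s\bigr)+c_\xi.
$$

The terms in $s$ cancel in $\xi X+Y_++3$, and (20) applies.

(b) *Throughout the link, $y_l\ge\ell_l$, and $y_{l+1}\le\ell_{l+1}$ until step $j$.* Before that step, $X\ge-c_\xi\ge X^*$ and $Y\ge0$. After it,

$$
1-2\xi\Theta\le X\le1-\xi\Theta,\qquad Y\le-(1-2\xi)\Theta.
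$$

This also gives $\bar y_{l+1}-\ell_{l+1}\ge(1-2\xi)h_jG'\ge(1-\eta)h_jG$, as the induction requires.

(c) *After step $j$, the function $f_l$ vanishes as long as $y_l$ is unchanged and $y_{l+1}\ge\ell_{l+1}$.* At such points $X\le1-\xi\Theta$ and $Y\le0$, so (20) applies again.

Put $f=\sum_lf_l$. A nonnegative differentiable function has zero gradient wherever it vanishes. By (a)–(c) and induction on the steps, only $f_l$ moves the iterate during link $l$. By (a), the origin is a minimizer with $f(0)=0$. At time $N$ the last component is at $P$, so

$$
f(x_N)\ge G'w\ge c_\eta/m.
$$

Finally, the Hessian of $f_l$ is bounded by $C\Theta/h_j$, and its constant in (1) is at most $C\Theta^{1+\alpha}h_j^{-1-\alpha}G^{-\alpha}$. Since $\eta h_jG\le1$, (22) implies $h_j\ge C_\eta\eta^2$. For large $C_\eta$, these two bounds are at most $1/2$ and $\mu/2$. Components of the same parity use disjoint coordinates, so their sum obeys the same bounds. Hence $f\in\mathcal F_{\alpha,\mu}$. ∎

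## 7 The lower bound

**Lemma 7.1 (The quadratic test).** *If $W(h)\le\varepsilon\le1/4$, then*

$$
N\ge c\,\varepsilon^{-1/2},\qquad\sum_j\min\Bigl\{(h_j)_+,\frac1{2\varepsilon}\Bigr\}^{1/2}\le CN\log(1/\varepsilon).
$$

*Proof.* The quadratics $\lambda x^2/2$, $0\le\lambda\le1$, belong to every $\mathcal F_{\alpha,\mu}$. They force $N\ge1$. Factors from negative steps are at least one, so $x\prod_j(1-(h_j)_+x^2)$ is bounded by $\sqrt{2\varepsilon}$ on $[-1,1]$.

Bernstein's growth inequality says that a polynomial of degree at most $n$, bounded by one on $[-1,1]$, has modulus at most $(y+\sqrt{1+y^2})^n\le e^{ny}$ at $iy$, for $y>0$. Therefore

$$
\prod_j\bigl(1+(h_j)_+y^2\bigr)\le\frac{\sqrt{2\varepsilon}}y\,e^{(2N+1)y}.
$$

Taking $y=1/(2N+1)$ gives the first assertion. For $1\le u\le(2\varepsilon)^{-1/2}$, taking $y=1/u$ shows that at most $(2N+1)/(u\log2)$ steps satisfy $h_j\ge u^2$. Integrate this count in $u$, using the bound $N$ for $u\le1$. ∎

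*Proof of the lower bound in Theorem 1.1.* Suppose $W(h)\le\varepsilon$, and fix $0<a<a_\alpha$. By Lemma 2.1, choose $\eta\le1/2$ so that $(\eta/(1-\eta))^\gamma$ is at most the infimum in (4). Put $m_*=\min\{c_\eta,1\}/(2\varepsilon)$.

If $\mu m_*<16C_\eta$, then $\mu/\varepsilon$ is bounded and Lemma 7.1 suffices. Otherwise Proposition 6.2 shows that

$$
T_N-T_i>m_*\quad\text{for every reachable }(i,D)\text{ with }D\ge1/2.\tag{23}
$$

We scan the schedule and record some reachable pairs, beginning with $(0,1)$. After step $j$, define

$$
L_j(m)=\max\bigl\{T_j,\ T_i+Dm:\ (i,D)\text{ recorded}\bigr\},\qquad\Psi_j=\int_0^{m_*}\bigl(1-L_j'(m)^\gamma\bigr)\,d(m^\nu).
$$

The function $L_j$ is convex on $[0,\infty)$, with $L_j(0)=T_j$. Its slopes lie in $[0,1]$ and eventually equal one. We have $\Psi_0=0$. By (23), $L_N'\le1/2$ on $[0,m_*]$, so

$$
\Psi_N\ge(1-2^{-\gamma})\,m_*^\nu.\tag{24}
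$$

To bound the increments, let $\phi\ge0$ be nondecreasing with mean $\bar\phi$ on $[m',m'']$. The density of $d(m^\nu)$ decreases and $\gamma<1$. Chebyshev's integral inequality and Jensen's inequality therefore give

$$
\int_{m'}^{m''}\phi^\gamma\,d(m^\nu)\le\bar\phi^{\,\gamma}\bigl(m''^{\,\nu}-m'^{\,\nu}\bigr).\tag{25}
$$

A nonpositive step changes nothing. For $h_j>0$, put $L=L_{j-1}-T_{j-1}$. Define $m_0$ by $L(m_0)=\eta h_j$, and set $G=1/m_0$. A recorded pair attaining the maximum at $m_0$ satisfies the first condition of (22) with equality. There are two cases.

*Case 1: $\mu h_j^{1+\alpha}G^\alpha\ge C_\eta$.* Record the reachable pair $(j,D)$, where $D=\min\{1,(1-\eta)h_jG\}$. If $D=1$, then $\Psi_j=0\le\Psi_{j-1}$.

Otherwise the line $h_j+Dm$ replaces $L$ on an interval $[0,m_1]$, with $m_1>m_0$. Put $A=m_0/m_1$, and define $B$ by (2). The mean slopes of $L$ on $[0,m_0]$ and on $[m_0,m_1]$ are

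$$
\frac{\eta D}{1-\eta}\qquad\text{and}\qquad D\,\frac{m_1+m_0}{m_1-m_0}=\frac DB.
$$

By (25) and the choice of $\eta$,

$$
\int_0^{m_1}\bigl(L'^\gamma-D^\gamma\bigr)\,d(m^\nu)\le D^\gamma m_1^\nu\Bigl[\Bigl(\frac\eta{1-\eta}\Bigr)^\gamma A^\nu+\frac{1-A^\nu}{B^\gamma}-1\Bigr]\le0.
$$

The integrand is nondecreasing, so its integral over $[0,\min\{m_1,m_*\}]$ is also nonpositive. Hence $\Psi_j\le\Psi_{j-1}$.

*Case 2: $\mu h_j^{1+\alpha}G^\alpha<C_\eta$.* Record nothing. The constant $h_j$ replaces $L$ on $[0,m_1]$, where $L(m_1)=h_j$ and $m_1>m_0$. Put $m=\min\{m_1,m_*\}$ and $d=L(m)/m$. Convexity gives $d\le h_j/m_1\le h_jG$, and $dm\le\min\{h_j,m_*\}$. By (25) and (2),

$$
\Psi_j-\Psi_{j-1}\le d^\gamma m^\nu=(dm)^{1/2}(dm\cdot d^\alpha)^a\le\min\{h_j,m_*\}^{1/2}\,(C_\eta/\mu)^a.
$$

Summing the increments, and using (24) and Lemma 7.1, gives

$$
m_*^{1/2+a}\le C\mu^{-a}N\log(1/\varepsilon).
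$$

Thus $N\ge c\,\varepsilon^{-1/2}(\mu/\varepsilon)^a/\log(1/\varepsilon)$. Taking $a$ sufficiently close to $a_\alpha$ proves the lower bound. ∎

*Proof of Corollary 1.2.* For $0<\mu\le1$, Theorem 1.1 shows that both step counts are $\varepsilon^{-1/p_\alpha+o(1)}$. Zero steps may be appended to any schedule, so this relation can be inverted. For $\mu>1$, use $\mathcal F_{\alpha,1}\subset\mathcal F_{\alpha,\mu}\subset\mu\mathcal F_{\alpha,1}$ and rescale the steps. The assertions about $p_\alpha$ follow from Lemma 2.1. ∎

## References

[1] N. Agarwal, S. Goel and C. Zhang. Acceleration via fractal learning rate schedules. arXiv:2103.01338.

[2] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. arXiv:2309.16530.

[3] L. Bell. An elliptic constant in lower bounds for gradient descent. September 2026.

[4] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming* 145 (2014), 451–482.

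[5] G. Glaeser. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier* 13 (1963), 203–210.

[6] B. Grimmer, K. Shu and A. L. Wang. Composing optimized stepsize schedules for gradient descent. arXiv:2410.16249.

[7] Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100.

[8] M. Jung, H. Cho and C. Yun. Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032.

[9] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan. Big-step-little-step: efficient gradient methods for objectives with multiple scales. *Conference on Learning Theory*, 2022.

[10] V. I. Lebedev and S. A. Finogenov. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. *USSR Computational Mathematics and Mathematical Physics* 11 (1971).

[11] Y. Liu, Z. Zeng and J. Zhang. Near optimal pure stepsize adaptation acceleration for gradient descent on nonconvex optimization. arXiv:2611.33931.

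[12] J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.

[13] Yu. Nesterov. Implementable tensor methods in unconstrained convex optimization. *Mathematical Programming* 186 (2021), 157–183.

[14] Y. Ye and K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152.

[15] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics* 32 (1953), 243–255.

[16] Z. Zhang and R. Jiang. Accelerated gradient descent by concatenation of stepsize schedules. arXiv:2410.12395.

[17] Adaptive gradient descent breaks the silver rate. arXiv:2612.38130.

[18] On randomization in smooth convex optimization and beating the silver exponent. arXiv:2612.42935.
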